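# On the Complexity of Planning with ReLU Dynamics: Completeness and Unconditional Circuit Lower Bounds via Interactive Bit Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning over a polynomial horizon in a succinctly described finite Markov decision process is PSPACE-complete. Much less is known for continuous control with a neural network as the model. We determine the complexity of approximating the optimal probability of reaching a goal under ReLU dynamics, with the horizon given in unary. The problem is NEXP-complete when the noise consists of coin flips, and complete for exponential-time Arthur–Merlin games when it includes a uniform real number. In each case, hardness holds for one fixed, fully observed process with ten state variables and a scalar action. As a consequence, and with no complexity assumption, we obtain a process whose model is in $\mathsf{AC}^0$ at every precision, while no polynomial-size circuit family predicts its optimal action values on short binary states noticeably better than a constant.

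## 1. Introduction

Model-based reinforcement learning fits the dynamics of an environment and then plans with them. Model-free methods fit the optimal value function or policy directly. Comparing the two raises a computational question and a representational one: how hard is it to plan with a known model, and must a simple model have a simple value function?

For finite state spaces, the first question is well understood. Planning over a polynomial horizon in a succinct Markov decision process (MDP) is PSPACE-complete (Littman, 1997; Mundhenk et al., 2000). For the second, a simple model can have a value function outside $\mathsf{AC}^0$ (Zhu et al., 2024). Separations against general circuits are known under unproven assumptions (Allender et al., 2002; Feng & Zhong, 2024). Because these value functions lie in PSPACE, removing the assumptions would prove $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

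The PSPACE upper bound enumerates actions, so it does not cover continuous control. We show that the continuous problem has a different complexity. One real action can commit the agent to an exponentially long proof, and the environment can inspect any bit of that proof in polynomially many steps. One real noise sample can likewise supply exponentially many random bits. Together they raise planning to a class for which circuit lower bounds are already theorems.

This paper makes two contributions:

- We characterize approximate planning with ReLU dynamics. It is $\mathsf{NEXP}$-complete with coin noise and $\mathsf{prAMEXP}$-complete in general, even for a fixed process.
- We separate the model from the optimal value function and policy unconditionally, against all polynomial-size Boolean circuits. For continuous state spaces, this answers a question of Zhu et al. (2024).

## 2. Background

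We first define the model and the planning problem, and then place our questions among earlier results.

**Notations:** We write $\sigma_R(t)=\max\{t,0\}$ and $\operatorname{clip}(t)=\sigma_R(t)-\sigma_R(t-1)$, applied coordinatewise to vectors. The circle group is $\mathbb T=\mathbb R/\mathbb Z$, and $\|t\|$ is the distance from $t$ to the nearest integer. The exponent of a prime $p$ in a nonzero integer $q$ is $\nu_p(q)$. The symbol $\log$ denotes the base-two logarithm.

### 2.1 ReLU Decision Processes

A ReLU network is a feed-forward network of any depth with rational weights and affine outputs.

**Definition 2.1.** A *ReLU decision process* has state space $[0,1]^d$, action space $[0,1]^k$, and two ReLU networks $f$ and $g$, where the outputs of $f$ are clipped to $[0,1]$. Its dynamics and goal are

$$
s_{t+1}=f(s_t,a_t,\xi_t),\qquad G=\{s: g(s)\le 0\},
$$

where the $\xi_t$ are independent and uniform on $\{0,1\}^{k_0}\times[0,1]^{k_1}$. The process has *coin noise* if $k_1=0$.

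The optimal values with $h$ steps remaining are

$$
V_0=\mathbf 1_G,\qquad Q_h(s,a)=\mathbb E_\xi V_{h-1}(f(s,a,\xi)),\qquad V_h(s)=\max_a Q_h(s,a).
$$

These functions are upper semicontinuous by induction, so the maxima are attained. Moreover, $V_H(s)$ is the largest probability of $s_H\in G$, starting from $s$, over all measurable strategies that depend only on the past (Bertsekas & Shreve, 1978).

### 2.2 The Planning Problem

**Definition 2.2.** An instance of $\mathrm{PLAN}$ consists of a ReLU decision process, a rational state $s$, and a horizon $H$ in unary. The task is to distinguish $V_H(s)\ge 2/3$ from $V_H(s)\le 1/3$. We denote the length of the instance by $N$.

**Overview of Previous Work.** Papadimitriou (1985) related sequential decisions under uncertainty to PSPACE. Short-horizon planning becomes NEXP-complete when two agents act on different observations (Bernstein et al., 2002). Our processes have one agent, who observes everything. For continuous states, Chow & Tsitsiklis (1989) studied the number of oracle queries needed under Lipschitz assumptions. Query bounds do not determine the complexity when the model is given explicitly.

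### 2.3 Theoretical Analysis of Representation Complexity

Table 1 compares the settings of the closest results.

**Table 1.** Planning and representation with a simple model.

| Paper | States | Planning | Lower bound against | Assumption |
|---|---|---|---|---|
| Littman (1997) | Finite | PSPACE-complete | – | – |
| Allender et al. (2002) | Finite | – | $\mathsf{P/poly}$ | $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$ |
| Dong et al. (2020) | $[0,1)$ | – | Constant-depth ReLU networks | None |
| Zhu et al. (2024) | Finite | – | $\mathsf{AC}^0$ | None |
| Feng & Zhong (2024) | Finite | NP-complete | $\mathsf{P/poly}$ (implied) | $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ |
| **This paper** | $[0,1]^{10}$ | NEXP- or prAMEXP-complete | $\mathsf{P/poly}$ | None |

**Models Versus Value Functions.** Dong et al. (2020) obtained a separation by counting linear pieces. Such counts concern real inputs. They do not bound circuit size, since a function with arbitrarily many pieces can be trivial on all $n$-bit inputs. Zhu et al. (2024) measured complexity by Boolean circuits and asked whether the model can lie in $\mathsf{AC}^k$, for $k\ge1$, while the optimal value function does not. Feng & Zhong (2024) gave a conditional answer through NP-completeness. We ask: *Can the separation be proved against all polynomial-size circuits, with no assumption?*

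**Reading the Digits of a Real Number.** Bit extraction stores a table in the digits of one number (Bartlett et al., 1998). A fixed weight-tied network can read such a table at one digit per iteration (Zhang et al., 2023; Xu & Sato, 2025). Interaction gives faster access. Ivanov & de Rougemont (1999) showed that every Boolean language has an interactive proof with real messages, whose verifier uses addition and one real constant. Their work is the closest precedent for our digit test; see also Baartse & Meer (2016). Our networks have no real constants, and our verifier can hide nothing from the agent. This leads to our other question: *What is the complexity of planning in such an environment?*

## 3. Complexity Analysis

Section 3.2 introduces the machines that our environments simulate. Section 3.3 states the characterization, and Section 3.4 outlines its proof.

### 3.1 Preliminaries

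**Definition 3.1.** A promise problem $\Pi=(\mathrm{Yes},\mathrm{No})$ is in $\mathsf{prAMEXP}$ if it has the following protocol. On input $x\in\{0,1\}^n$, Arthur sends $2^{\mathrm{poly}(n)}$ random bits, Merlin replies, and Arthur decides deterministically in time $2^{\mathrm{poly}(n)}$. An accepted reply exists with probability at least $2/3$ if $x\in\mathrm{Yes}$, and at most $1/3$ if $x\in\mathrm{No}$.

The class of languages $\mathsf{MAEXP}$ is defined similarly, with Merlin speaking before the coins are tossed. We have $\mathsf{NEXP}\subseteq\mathsf{MAEXP}\subseteq\mathsf{prAMEXP}$, where the second inclusion is the padded form of $\mathsf{MA}\subseteq\mathsf{AM}$ (Babai & Moran, 1988). Completeness refers to polynomial-time many-one reductions.

### 3.2 Definition of Circle Machines

**Definition 3.2 (Circle Machine).** A *circle machine* has finitely many control states, two binary stacks, and six registers $z_1,\dots,z_6\in\mathbb T$. It interacts with a prover who sees the entire past. Each control state carries one of the instructions below. The instruction produces a branch bit $\beta$, equal to $0$ unless specified, which selects one of two successor states.

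| Instruction | Effect |
|---|---|
| push, pop | Push a fixed bit onto a stack, or pop its top bit into $\beta$. |
| coin | $\beta$ is a fresh fair coin. |
| choose | The prover chooses $\beta$. |
| ask | The prover chooses a new value for one register. |
| draw | One register receives a fresh uniform element of $\mathbb T$. |
| set | $z_i\leftarrow\lambda(z)$. |
| check | The run is rejected unless $\lVert\lambda(z)\rVert\le\delta$. |

Here $\lambda$ is a fixed affine form with integer coefficients and a dyadic constant term, and $\delta\ge0$ is a fixed dyadic number. There are also two absorbing control states, *accept* and *reject*.

Initially the registers are zero and the first stack holds $1x_1\,1x_2\cdots1x_n\,00$. Two stacks simulate a Turing machine with polynomial overhead, and end markers ensure that an empty stack is never popped. We therefore describe the discrete part of a machine as an ordinary algorithm.

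### 3.3 Main Result

**Theorem 3.3.** For every $\Pi\in\mathsf{prAMEXP}$, there exist a ReLU decision process with $d=10$, $k=1$ and dyadic weights, a polynomial $H(n)$, and states $s_x$ for $x\in\{0,1\}^n$, such that

$$
x\in\mathrm{Yes}\ \Rightarrow\ V_{H(n)}(s_x)=1,
\qquad
x\in\mathrm{No}\ \Rightarrow\ V_{H(n)}(s_x)\le 2^{-n-2}.
$$

The state $s_x$ has $O(n)$ binary digits, each a constant or a bit of $x$. If $\Pi$ is a language in $\mathsf{NEXP}$, the process can be taken to have coin noise.

**Theorem 3.4.** $\mathrm{PLAN}\in\mathsf{prAMEXP}$. For coin noise, deciding whether $V_H(s)\ge1/2$ is in $\mathsf{NEXP}$.

**Corollary 3.5 (Completeness).** $\mathrm{PLAN}$ is $\mathsf{prAMEXP}$-complete, and its restriction to coin noise is $\mathsf{NEXP}$-complete. Each statement remains true for one fixed process with $d=10$ and $k=1$.

*Proof.* The two theorems give completeness. To fix the process, apply Theorem 3.3 to $\Pi=\mathrm{PLAN}$ and to an $\mathsf{NEXP}$-complete language, respectively. ∎

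We note three consequences:

- Hardness requires no growth in dimension, network size, or Lipschitz constant. Only the initial state and the horizon vary.
- By the time hierarchy theorem, there is a constant $c>0$ such that every deterministic planner for either fixed process takes time at least $2^{N^c}$ on infinitely many instances.
- The same hardness holds for approximating the value within any constant factor.

### 3.4 Proof Sketch

The agent plays the prover and the environment plays a circle machine. Full proofs of Theorems 3.3 and 3.4 are in Appendices A and B.

**Step 1. Interactive Bit Extraction.** Reaching digit $i$ of a register $z$ by doubling takes $i$ steps. Instead, the prover supplies $2^iz$, and the machine verifies it with the halving protocol of Pietrzak (2019). That protocol is unsound in $\mathbb T$, because the prover can cancel errors of small finite order. We remove these errors by multiplying the claim by a factorial. This adapts an idea of Hoffmann et al. (2022), who track the order of the error to obtain soundness in arbitrary groups.

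**Lemma 3.6.** Let $\gamma\in\{0,1/2\}$ and $\delta\in\{3/16,1/4\}$. There is a subroutine with four work registers that takes a register $z$, integers $m\ge1$ and $0\le i<2^m$, and a power of two $R\ge2$. It runs in time $\mathrm{poly}(m,R)$, leaves $z$ unchanged, and tests the claim

$$
\|R!\,2^i z-\gamma\|\le\delta. \tag{1}
$$

If (1) holds, some prover always passes. Otherwise, every prover passes with probability at most $3m/R$.

**Step 2. Local Verification.** Probabilistically checkable proofs reduce an exponential-time protocol to polynomially many queries. Arthur's random string must also be read locally, which we arrange by the method of Drucker (2011).

**Lemma 3.7.** For every $\Pi\in\mathsf{prAMEXP}$, there are a polynomial $t=t(n)$ and a randomized algorithm $D$, running in time $t$ with oracle access to $\rho,\pi\in\{0,1\}^{2^t}$, such that:

1. If $x\in\mathrm{Yes}$, then for every $\rho$ some $\pi$ makes $D^{\rho,\pi}(x)$ accept with probability one.
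2. If $x\in\mathrm{No}$, then for at least $7/8$ of all $\rho$, every $\pi$ is accepted with probability at most $1/2$.

If $\Pi$ is a language in $\mathsf{NEXP}$, then $D$ can be taken not to query $\rho$.

**Step 3. Real Numbers as Oracles.** The machine draws one real number, whose digits form $\rho$. It then asks for another, whose digits form $\pi$. It runs $D$ and certifies each oracle answer by Lemma 3.6. The prover sees all the queries, but can no longer change either number.

**Implementation by a Single Network.** Reduction modulo one is discontinuous, so the network cannot perform it directly. We let the agent supply each reduced value, and the network records any error in a coordinate that never decreases.

**Lemma 3.8.** For every circle machine, there is a ReLU decision process with $d=10$, $k=1$ and dyadic weights such that $V_H(s_x)$ is the largest probability with which a prover makes the machine accept $x$ within $H$ steps. The states $s_x$ have the form stated in Theorem 3.3. If the machine has no draw instruction, the process has coin noise.

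**Deriving the Upper Bound.** Arthur replaces each expectation in the Bellman recursion by a sample average. The resulting value functions are determined by at most doubly exponentially many hyperplanes. Hence exponentially many samples give uniform convergence over all states and actions. Merlin then certifies the value of the sampled tree by a linear program.

## 4. From Computation to Representation: Removing the Assumption

We now turn the characterization into a lower bound on the size of value functions and policies.

### 4.1 Motivation

The construction uses noise, continuous actions, and a discontinuous reward. Without any one of them, the complexity drops.

**Proposition 4.1.**

1. Without noise, $\mathrm{PLAN}$ is in $\mathsf{NP}$.
2. With action space $\{0,1\}^k$, it is in $\mathsf{PSPACE}$.
3. With the continuous terminal reward $V_0=\operatorname{clip}\circ g$, it is in $\mathsf{PSPACE}$.

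The proof is in Appendix B.3. In any of these cases, a superpolynomial circuit lower bound would imply $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$. For coin noise, Corollary 3.5 makes such a bound equivalent to $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. Continuous noise avoids both obstacles, because $\mathsf{MAEXP}$ is known not to have polynomial-size circuits (Buhrman et al., 1998).

### 4.2 An Unconditional Circuit Lower Bound

A small circuit could fail merely because it cannot write down a long action. To exclude this explanation, we ask the circuit only for a binary choice at the first step, and grant it optimal play afterwards. Circuits may be randomized, and their outputs are binary fractions in $[0,1]$.

**Theorem 4.2.** There exist a ReLU decision process with $d=10$ and $k=1$, a polynomial $H=H(n)$, and $O(n)$-bit states $s_x$, $x\in\{0,1\}^n$, with the following properties.

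1. On inputs with any given number of binary digits, $f$ and $\mathbf 1_G$ are computed exactly by $\mathsf{AC}^0$ circuits.
2. At each $s_x$, one action $a\in\{0,1\}$ has $Q_H(s_x,a)=1$. Every other action has $Q_H(s_x,a)\le2^{-n}$.
3. For every $c>0$ and every polynomial-size circuit family $C$, there are infinitely many $n$ such that

$$
\mathbb E\,Q_H\big(s_x,C(s_x)\big)\le\tfrac12+n^{-c}.
$$

4. For every $c>0$ and every polynomial-size circuit family $C$, there are infinitely many $n$ such that

$$
\mathbb E\,\big|C(s_x,a)-Q_H(s_x,a)\big|\ge\tfrac12-n^{-c}.
$$

The expectations are over uniform $x\in\{0,1\}^n$, uniform $a\in\{0,1\}$, and the coins of $C$.

The proof is in Appendix C. A random first bit earns at least $1/2$, and the constant predictor $1/2$ has error at most $1/2$, so neither constant can be improved. The first transition is deterministic, so part 4 also applies to $V_{H-1}$ at the successor states.

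The theorem covers $\mathsf{AC}^k$ for every $k$. It also covers any predictor with a polynomial-length description and polynomial evaluation time, such as a finite-precision Transformer with polynomially many loops or reasoning steps.

## 5. Conclusion

We determined the complexity of approximate planning with ReLU dynamics for coin noise and for continuous noise. The latter case yields an unconditional separation between the circuit complexity of a model and that of its optimal value function and policy. The hard instances rely on exact real arithmetic, and the circuit bound is superpolynomial rather than exponential. Appendix D discusses both limits. The smallest state dimension at which planning is NEXP-hard, and the complexity for smooth activations, remain open.

## A. Proofs for Theorem 3.3

We first derive the theorem from Lemmas 3.6–3.8 and then prove the lemmas.

### A.1 Proof of Theorem 3.3

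Take $D$ and $t$ from Lemma 3.7. Let $m=t+1$, let $R$ be the least power of two with $R\ge24tm$, and put $F=R!$. For $z\in\mathbb T$ and $0\le j<2^t$, define

$$
\operatorname{bit}_j(z)=\mathbf 1\big[\|F4^jz\|>1/4\big].
$$

The machine uses two registers $\omega,\theta$ and the four work registers of Lemma 3.6. One *run* proceeds as follows.

1. Draw $\omega$, and then ask for $\theta$.
2. Toss the coins of $D$ and simulate $D(x)$.
3. When $D$ queries $\rho_j$, let the prover choose the answer $\beta$, and test $\|F4^j\omega-\beta/2\|\le1/4$.
4. When $D$ queries $\pi_j$, let the prover choose the answer $\beta$, and test $\|F4^j\theta-\beta/2\|\le3/16$.

The run succeeds if $D$ accepts and every test passes. The tests use Lemma 3.6 with $i=2j<2^m$, so a run takes polynomial time for every prover. In the $\mathsf{NEXP}$ case we omit the draw.

Write $\rho^\omega=(\operatorname{bit}_j(\omega))_j$ and $\pi^\theta=(\operatorname{bit}_j(\theta))_j$. The point $F\omega$ is uniform on $\mathbb T$. Almost surely, $\operatorname{bit}_j(\omega)=1$ exactly when the $(j+1)$-th base-four digit of $F\omega$ is $1$ or $2$. Hence $\rho^\omega$ is a uniform string.

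**Completeness.** Let $x\in\mathrm{Yes}$. After seeing $\omega$, the prover takes the first proof $\pi$ that is always accepted with $\rho^\omega$, and sends

$$
\theta=\frac1{2F}\sum_{j=0}^{2^t-1}\pi_j4^{-j}.
$$

Modulo one, $F4^j\theta$ equals $\pi_j/2$ plus a number in $[0,1/6]$. Since $1/6<3/16$, the answer $\pi_j$ makes the claim in step 4 true. The answer $\operatorname{bit}_j(\omega)$ makes the claim in step 3 true. Thus the run always succeeds.

**Soundness.** Let $x\in\mathrm{No}$. With probability at least $7/8$, the number $\omega$ is irrational and $\rho^\omega$ satisfies the conclusion of Lemma 3.7(2). Condition on such an $\omega$ and on $\theta$. In the $\mathsf{NEXP}$ case, condition on $\theta$ alone.

A true claim in step 4 forces $\beta=\operatorname{bit}_j(\theta)$, because $3/16<1/4$. A true claim in step 3 forces $\beta=\operatorname{bit}_j(\omega)$, because $\|F4^j\omega\|\ne1/4$. So the run can succeed only if $D^{\rho^\omega,\pi^\theta}(x)$ accepts on the tossed coins, or some false claim passes its test.

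The first event has probability at most $1/2$, since the coins are tossed after both strings are fixed. The second has probability at most $t\cdot3m/R\le1/8$, by Lemma 3.6 applied conditionally at the start of each test. Therefore

$$
\Pr[\text{the run succeeds}]\le\tfrac18+\tfrac12+\tfrac18=\tfrac34 .
$$

The machine performs $3(n+2)$ runs in sequence and accepts if all succeed. The bound above holds conditionally on the earlier runs, so the acceptance probability is at most $(3/4)^{3(n+2)}\le2^{-n-2}$. Let $H(n)$ be a polynomial bound on the running time and apply Lemma 3.8. ∎

### A.2 Step 1. Interactive Bit Extraction

The soundness of the digit test rests on the following estimate.

**Lemma A.1.** Let $e_0\in\mathbb T$ satisfy $R!\,e_0\ne0$. For $l=1,\dots,m$, let

$$
e_l=e_{l-1}+(r_l-A_l)u_l,
$$

where $A_l\in\mathbb Z$ and $u_l\in\mathbb T$ may depend on the past, and $r_l$ is then drawn uniformly from $\{0,\dots,R-1\}$. Then $\Pr[e_m=0]\le3m/R$.

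*Proof.* If $e_0$ has finite order, this order does not divide $R!$, so we can choose a prime $p$ with $\nu_p(\operatorname{ord}e_0)>\nu_p(R!)$. If the order is infinite, take $p=2$. Put $J=\nu_p(R!)+1$. Since $J\ge\lfloor R/p\rfloor+1>R/p$, we have

$$
J(p-1)\ge R/2. \tag{2}
$$

For $0\le j<J$, let $\mathbb T_j$ be the subgroup of elements $e$ of finite order with $\nu_p(\operatorname{ord}e)\le j$. Let $\mathbb T_J=\mathbb T$, and define the height $\operatorname{ht}(e)=\min\{j:e\in\mathbb T_j\}$. Then $\operatorname{ht}(e_0)=J$ and $\operatorname{ht}(0)=0$.

If $q$ is a nonzero integer and $qu$ has finite order, then $\operatorname{ord}u$ divides $q\operatorname{ord}(qu)$. Hence, for $j<J$,

$$
qu\in\mathbb T_j\ \Longrightarrow\ \operatorname{ht}(u)\le j+\nu_p(q). \tag{3}
$$

Condition on everything before $r_l$, and let $h=\operatorname{ht}(e_{l-1})$. For $1\le j\le h$, let $S_j$ be the set of values of $r_l$ for which $e_l\in\mathbb T_{h-j}$.

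If $S_j$ is nonempty, then $\operatorname{ht}(u_l)\ge h$. Otherwise $e_{l-1}=e_l-(r_l-A_l)u_l$ would lie in $\mathbb T_{h-1}$. For distinct $r,r'\in S_j$, subtraction gives $(r-r')u_l\in\mathbb T_{h-j}$. By (3), $\nu_p(r-r')\ge j$. Thus $S_j$ lies in one residue class modulo $p^j$, and $|S_j|\le Rp^{-j}+1$. It follows that

$$
\mathbb E\Big[\sigma_R\big(\operatorname{ht}(e_{l-1})-\operatorname{ht}(e_l)\big)\,\Big|\,\text{past}\Big]
=\sum_{j=1}^{h}\frac{|S_j|}{R}
\le\frac1{p-1}+\frac JR .
$$

If $e_m=0$, the decreases in height sum to at least $J$. Markov's inequality and (2) give

$$
\Pr[e_m=0]\le\frac{m}{J(p-1)}+\frac mR\le\frac{3m}R. \qquad\blacksquare
$$

*Proof of Lemma 3.6.* Call the work registers $X,Y,U,W$. The subroutine is as follows.

1. Set $X\leftarrow z$ and ask for $Y$.
2. Compute the binary digits of $R!$ on the stacks. Starting from $W\leftarrow0$, use the updates $W\leftarrow2W$ and $W\leftarrow2W+Y$ to obtain $W=R!\,Y$. Check $\|W-\gamma\|\le\delta$.
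3. Repeat $m$ times:
   - (a) If $i$ is odd, set $X\leftarrow2X$. In either case, replace $i$ by $\lfloor i/2\rfloor$.
   - (b) Ask for $W$. Set $U\leftarrow X$, and then $X\leftarrow W$.
   - (c) Repeat $\log R$ times: toss a coin; on heads, set $X\leftarrow X+U$ and $Y\leftarrow Y+W$; in either case, double $U$ and $W$.
4. Check $\|Y-X\|\le0$.

This takes time $\mathrm{poly}(m,R)$. Define the *error* between rounds of step 3 as $e=Y-2^iX$, using the current value of $i$.

Consider one round. After (a), let $(x,y)$ be the contents of $(X,Y)$ and let $A=2^i$. The error at the start of the round equals $y-A^2x$. Let $\mu$ be the prover's message in (b), and put $u=\mu-Ax$.

The coins in (c) are the binary digits of a uniform $r\in\{0,\dots,R-1\}$, drawn after $\mu$. The round ends with $(X,Y)=(\mu+rx,\ y+r\mu)$. The new error is

$$
e'=(y-A\mu)+r(\mu-Ax)=e+(r-A)u. \tag{4}
$$

After $m$ rounds we have $i=0$, so step 4 checks that the error is zero.

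If (1) holds, the prover sends $Y=2^iz$ in step 1 and $\mu=Ax$ in each round. The error stays zero and both checks pass.

If (1) fails and the check in step 2 passes, then $R!\,Y\ne R!\,2^iz$ for the original $i$. The initial error therefore satisfies $R!\,e_0\neq0$. By (4) and Lemma A.1, applied conditionally on $Y$, step 4 passes with probability at most $3m/R$. ∎

### A.3 Step 2. Local Verification

We use four published results.

**Fact A.2** (Babai et al., 1991). Every language in $\mathsf{NEXP}$ has a polynomial-time randomized verifier with oracle access to a proof. Members have a proof that is always accepted. For nonmembers, every proof is accepted with probability at most $1/2$.

**Fact A.3** (Ben-Sasson et al., 2005; Mie, 2009). Let $\Lambda\in\mathsf{NP}$ be a language of pairs $(x,\rho)$, and let $\eta>0$ be a constant. There is a randomized verifier that receives $x$ and $\ell=|\rho|$, has oracle access to $\rho$ and a proof $\pi$, and runs in time $\mathrm{poly}(|x|,\log\ell)$. If $(x,\rho)\in\Lambda$, some proof is always accepted. If $\rho$ differs in more than $\eta\ell$ positions from every $\rho'\in\{0,1\}^\ell$ with $(x,\rho')\in\Lambda$, every proof is accepted with probability at most $1/2$.

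**Fact A.4** (Fürer et al., 1989). With polynomial overhead, a two-message Arthur–Merlin protocol can be given completeness one and soundness error at most $1/2$.

**Fact A.5** (see Vadhan, 2012, Chapter 4). There is an integer $b$ such that, for every even $K$, there is a $2^b$-regular graph on $\{0,1\}^K$ with the following properties. Neighbors are computable in time $\mathrm{poly}(K)$. A $K$-step random walk from a uniform vertex stays in any given set of density at most $1/2$ with probability at most $(3/4)^K$.

*Proof of Lemma 3.7.* The $\mathsf{NEXP}$ case is Fact A.2. In general, apply Fact A.4 to the protocol for $\Pi$, on exponentially padded inputs. By adding unused coins, we may assume that Arthur sends $K=2^{\mathrm{poly}(n)}$ bits, that $K\ge16$ is even, and that his decision takes time $\mathrm{poly}(K)$.

Let $\ell=(b+1)K$, so that a string $\rho\in\{0,1\}^\ell$ describes a walk in the graph of Fact A.5. Let $\Lambda$ consist of the pairs $(x,\rho)$ such that $\rho$ has this length and every vertex of the walk admits an accepted reply on input $x$. Then $\Lambda\in\mathsf{NP}$.

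If $x\in\mathrm{Yes}$, every $\rho$ satisfies $(x,\rho)\in\Lambda$. If $x\in\mathrm{No}$, at most a $2^{-\alpha\ell}$ fraction does, where $\alpha=\log(4/3)/(b+1)$.

Choose $\eta\in(0,1/2)$ with binary entropy at most $\alpha/2$. A Hamming ball of radius $\eta\ell$ then has at most $2^{\alpha\ell/2}$ points. For $x\in\mathrm{No}$, the fraction of strings within distance $\eta\ell$ of $\{\rho:(x,\rho)\in\Lambda\}$ is therefore at most

$$
2^{-\alpha\ell/2}=(3/4)^{K/2}\le1/8 .
$$

Let $D$ be the verifier of Fact A.3, and let $t\ge\log\ell$ be a polynomial bound on its running time. Pad both oracles to length $2^t$ with positions that are never read. ∎

### A.4 Implementation by a Single Network

*Proof of Lemma 3.8.* The state is

$$
s=(c,\ y_1,y_2,\ z_1,\dots,z_6,\ v)\in[0,1]^{10}.
$$

Number the control states by integers $0\le j<2^\kappa$, with *accept* numbered $0$, and encode state $j$ by $c=j2^{-\kappa}$. Each register is stored as a representative in $[0,1]$. The coordinate $v$ records violations and is initially zero. Take $g(s)=c+v$. The noise is $(\xi^0,\xi^1)\in\{0,1\}\times[0,1]$, where $\xi^1$ is omitted if there is no draw.

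**Stacks.** Following Siegelmann & Sontag (1995), a stack $w_1w_2\cdots$ is encoded by $y=\sum_l(2w_l+1)4^{-l}$. Its top bit is $\beta=\operatorname{clip}(4y-2)$. Popping gives $4y-2\beta-1$, and pushing $w$ gives $(y+2w+1)/4$. The encoding $s_x$ of the initial configuration has the required form.

**Instructions.** For each control state $j$, we define a map $f_j(s,a,\xi)\in\mathbb R^{10}$. Its last coordinate is a *penalty*, which is zero unless listed below. Stack instructions act as above, and the others act as follows.

| Instruction | Update | Penalty |
|---|---|---|
| coin | $\beta=\xi^0$ | |
| choose | $\beta=a$ | $\min\{a,1-a\}$ |
| ask | $z_i'=a$ | |
| draw | $z_i'=\xi^1$ | |
| set | $z_i'=a$ | $\lVert a-\lambda(z)\rVert$ |
| check | | $\sigma_R(\lVert\lambda(z)\rVert-\delta)$ |

If the successors of $j$ are $j_0$ and $j_1$, the new control coordinate is $2^{-\kappa}(j_0+\beta(j_1-j_0))$. An absorbing state is its own successor. All remaining coordinates are copied.

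On a bounded interval, $\|t\|$ is the minimum of finitely many functions $|t-l|$ with $l\in\mathbb Z$. Hence each $f_j$ is a ReLU network with dyadic weights.

**Selecting the Instruction.** Let $I_j(c)=\sigma_R(1-|2^\kappa c-j|)$, and define coordinatewise

$$
\tilde f=\operatorname{clip}\Big(\sum_j\sigma_R\big(\operatorname{clip}(f_j)+I_j(c)-1\big)\Big).
$$

If $c=j2^{-\kappa}$, then $\tilde f=\operatorname{clip}(f_j)$. Let $f$ agree with $\tilde f$, except that its last coordinate is $\max\{v,\tilde f_{10}\}$.

The coordinate $v$ never decreases, so any positive penalty makes the goal unreachable. The penalties all vanish exactly when the agent supplies a bit at each choose, supplies the correct residue at each set, and passes each check. In that case, induction shows that the trajectory encodes a legal run of the machine. The choice between the representatives $0$ and $1$ is immaterial, since each $\lambda$ has integer coefficients.

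Thus $s_H\in G$ exactly when the trajectory encodes a run that accepts within $H$ steps. Every prover gives a strategy with the same success probability. Conversely, every strategy gives a prover that does at least as well, by imitating it until its first violation. ∎

## B. Proofs for Theorem 3.4 and Proposition 4.1

The horizon, the numbers of neurons, and the total number of state, action and noise coordinates are all at most $N$. Sampled Bellman operators appear in Rust (1997), and uniform convergence over fixed noise samples appears in Ng & Jordan (2000). The additional task here is to control the discontinuities created by repeated maximization.

### B.1 Counting Hyperplanes

A function has *sign complexity at most $P$* if its value is determined by the signs, in $\{-,0,+\}$, of at most $P$ affine functions. We always take $P\ge2$. Fixing some variables does not increase sign complexity.

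**Lemma B.1.** Suppose that $u,u_1,\dots,u_B$ have sign complexity at most $P$.

1. If $f$ is a ReLU network with $w$ neurons, then $u\circ f$ has sign complexity at most $4^wP$.
2. Any function of $(u_1,\dots,u_B)$ has sign complexity at most $BP$.
3. The function $y\mapsto\max_{a\in[0,1]}u(y,a)$ has sign complexity at most $P^4$.

*Proof.* (1) For each activation pattern, list the $w$ preactivations and the $P$ composed functions, all of which are affine once the pattern is frozen. The signs of this list determine the true pattern, one neuron at a time, and then the value of $u\circ f$. Its length is $2^w(w+P)\le4^wP$.

(2) Take the union of the lists.

(3) Add $a$ and $a-1$ to the list. Each member either does not involve $a$, or is a nonzero multiple of $a-t_i(y)$ with $t_i$ affine. Keep the members of the first kind, and add all differences $t_i-t_j$ with $i<j$. Their signs determine the order of the roots $t_i(y)$, and hence the set of sign vectors attained as $a$ ranges over $[0,1]$. The new list has length at most $(P+2)^2\le P^4$. ∎

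### B.2 Proof of Theorem 3.4

Given noise values $\xi_{h,j}$ for $1\le h\le H$ and $1\le j\le B$, define $\widehat V_0=\mathbf 1_G$ and

$$
u_h(s,a,\xi)=\widehat V_{h-1}(f(s,a,\xi)),\qquad
\widehat V_h(s)=\max_a\frac1B\sum_{j=1}^Bu_h(s,a,\xi_{h,j}).
$$

**Certifying the Sampled Value.** Consider the $B$-ary tree of depth $H$ whose edges carry these noise values. An assignment of actions to its internal nodes determines a state at every node. By induction, $\widehat V_H(s)$ is the largest fraction of leaves whose states can be placed in $G$.

To certify $\widehat V_H(s)\ge1/2$, guess a set containing at least half of the leaves, and an activation pattern for every copy of $f$ and $g$. The patterns, the action bounds, and the goal conditions at the guessed leaves then form a system of linear inequalities in the actions. Its feasibility is decidable in time polynomial in $N$, the size of the tree, and the bit length of the samples.

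For coin noise, let the samples at each level enumerate all $2^{k_0}$ outcomes. Then $\widehat V_H=V_H$, which proves the $\mathsf{NEXP}$ bound.

**Bounding the Sign Complexity.** Lemma B.1 gives bounds $P_h$ on the sign complexity of $\widehat V_h$ that satisfy

$$
\log P_0\le3N,\qquad \log P_h\le4^N(\log P_{h-1}+2N+\log B). \tag{5}
$$

By induction, $\log P_h\le(2\cdot4^N)^h(3N+\log B)$. Hence all the functions $\widehat V_h$ and $u_h$ have sign complexity at most $P$, where

$$
\log P=8^{N^2}(3N+\log B).
$$

This bound does not depend on the values or the precision of the samples.

**Sampling Error.** Arthur draws the $\xi_{h,j}$ independently from the noise distribution, with each continuous coordinate rounded down to $\tau$ binary digits. Fix $h$ and condition on the samples at lower levels, so that $u_h$ is fixed.

On a line parallel to a noise axis, $u_h$ is $[0,1]$-valued and piecewise constant, with at most $P$ breakpoints. Rounding that coordinate can change its value only in a grid cell containing a breakpoint. Rounding the coordinates one at a time therefore changes $\mathbb E_\xi u_h(s,a,\xi)$ by at most $NP2^{-\tau}$, uniformly in $(s,a)$.

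Next, $q$ affine functions on $\mathbb R^N$ have at most $\sum_{i\le N}2^i\binom qi\le(2q+1)^N$ sign vectors. On any $B$ noise values, the functions $u_h(s,a,\cdot)$ thus produce at most $(2BP+1)^N$ distinct vectors as $(s,a)$ varies. Symmetrization and Massart's finite class lemma (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.8) give, for

$$
\Delta_h=\sup_{s,a}\Big|\frac1B\sum_{j=1}^B u_h(s,a,\xi_{h,j})-\mathbb E_\xi u_h(s,a,\xi)\Big|,
$$

the bound

$$
\mathbb E\Delta_h\le2\sqrt{\frac{2\ln2+2N\ln(2BP+1)}{B}}+NP2^{-\tau}. \tag{6}
$$

Take $B=2^{CN^2}$ for a sufficiently large integer constant $C$, and $\tau=\lceil\log(40N^2P)\rceil$. Each term in (6) is then at most $1/(40N)$.

The Bellman recursion gives

$$
\sup_s|\widehat V_h(s)-V_h(s)|\le\Delta_h+\sup_s|\widehat V_{h-1}(s)-V_{h-1}(s)|.
$$

Thus $\mathbb E|\widehat V_H(s)-V_H(s)|\le1/20$. By Markov's inequality, the error is below $1/6$ with probability at least $7/10$.

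Arthur sends the samples, and Merlin certifies $\widehat V_H(s)\ge1/2$. The messages and the verification time are bounded by $2^{O(N^3)}$. Hence $\mathrm{PLAN}\in\mathsf{prAMEXP}$. ∎

### B.3 Proof of Proposition 4.1

(1) Without noise, the tree in Appendix B.2 is a path, so the certificate has polynomial size.

(2) For actions in $\{0,1\}^k$, use Lemma B.1(2) for the maximum. Recursion (5) becomes $\log P_h\le\log P_{h-1}+3N+\log B$. Polynomial values of $B$ and $\tau$ then suffice in (6). For each choice of samples, depth-first search computes $\widehat V_H(s)$ exactly in polynomial space, since all states visited have polynomially many bits. Enumerate the choices of samples and take the majority answer.

(3) The networks $f$ and $g$ are $\Gamma$-Lipschitz in the maximum norm for some $1\le\Gamma\le2^{\mathrm{poly}(N)}$. By induction, $V_h$ is $\Gamma^{h+1}$-Lipschitz. Rounding the actions and the noise to $\tau$ binary digits changes $V_H$ by at most $H\Gamma^{H+1}2^{-\tau}$. A polynomial $\tau$ makes this smaller than $1/6$, and depth-first search evaluates the rounded problem in polynomial space. ∎

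## C. Proof of Theorem 4.2

We use two further published results.

**Fact C.1** (Buhrman et al., 1998). There is a language $L_0\notin\mathsf{P/poly}$ such that both $L_0$ and its complement are in $\mathsf{MAEXP}$.

**Fact C.2** (Babai et al., 1993, with Yao's XOR lemma; see also Sudan et al., 2001). For every language $L_0$, there is a language $L$ that is decidable at length $n$ in time $2^{\mathrm{poly}(n)}$ from the truth tables of $L_0$ at lengths at most $n$, and has the following property. If, for some $c>0$, polynomial-size circuits agree with $L$ on at least a $1/2+n^{-c}$ fraction of $\{0,1\}^n$ for all large $n$, then $L_0\in\mathsf{P/poly}$.

*Proof of Theorem 4.2.* Take $L_0$ from Fact C.1 and $L$ from Fact C.2. For every $c>0$ and every polynomial-size family $C'$ with one output bit,

$$
\Pr[C'(x)=L(x)]<\tfrac12+n^{-c}\quad\text{for infinitely many }n. \tag{7}
$$

This includes randomized circuits, since the best coins can be fixed at each length.

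The language $\Pi=\{\beta x:L(x)=\beta\}$ is in $\mathsf{MAEXP}$. Merlin sends the required truth tables of $L_0$, together with a proof for every entry. Arthur verifies each entry with error at most $2^{-n-3}$, by repetition, and computes $L(x)$.

Consider the circle machine that first lets the prover choose $\beta$, prepends it to the input, and then runs the machine of Appendix A.1 for $\Pi$. Apply Lemma 3.8, and let $H(n)$ be a polynomial bound on the running time.

**Part 1.** A fixed ReLU network with dyadic weights performs a constant number of additions, subtractions, shifts, and sign tests. On fixed-point binary numbers, each operation is in $\mathsf{AC}^0$ and adds only a constant number of digits.

**Part 2.** A first action outside $\{0,1\}$ incurs a positive penalty and has value zero. The action $\beta\in\{0,1\}$ starts the protocol on $\beta x$. By Appendix A.1, its value is $1$ if $\beta=L(x)$, and at most $2^{-n}$ otherwise.

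**Part 3.** Define $C'(x)=\mathbf 1[C(s_x)\ge1/2]$. This family has polynomial size, because the digits of $s_x$ are constants or bits of $x$. By part 2,

$$
\mathbb E\,Q_H(s_x,C(s_x))\le\Pr[C'(x)=L(x)]+2^{-n}.
$$

Apply (7) with $c+1$ in place of $c$.

**Part 4.** Let $C'$ pick a uniform $a\in\{0,1\}$, output $a$ with probability $C(s_x,a)$, and output $1-a$ otherwise. Then

$$
\Pr[C'(x)\ne L(x)]
=\mathbb E\big|C(s_x,a)-\mathbf 1[a=L(x)]\big|
\le\mathbb E\big|C(s_x,a)-Q_H(s_x,a)\big|+2^{-n}.
$$

Applying (7) with $c+1$ in place of $c$ completes the proof. ∎

## D. Discussion

**Discounted Rewards.** In Theorem 3.3, the goal is absorbing and every legal run halts within $H$ steps. Give reward $\mathbf 1_G$ at every step and use the discount factor $1-1/(10H)$. The optimal discounted value, normalized to $[0,1]$, is at least $9/10$ on yes-instances and at most $2^{-n-2}$ on no-instances. The hardness results therefore extend to discounted problems with a polynomial effective horizon.

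**Precision.** The weights, initial states, and predictions in our results have short binary descriptions. The later actions of the optimal agent need not, and in our construction they carry exponentially many digits. If all states, actions and noise values are limited to polynomially many bits, dynamic programming runs in PSPACE. We therefore do not settle the question of Zhu et al. (2024) for finite state spaces, where an unconditional answer at polynomial horizon would separate PSPACE from nonuniform $\mathsf{AC}^k$.

**Size of the Lower Bound.** Theorem 4.2 rules out every polynomial size, at infinitely many input lengths. By Corollary 3.5, a circuit lower bound of the form $2^{N^{\Omega(1)}}$ for $\mathrm{PLAN}$ is equivalent to a bound of that form for some problem in $\mathsf{prAMEXP}$. We leave this stronger bound open.
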